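# Existence of Functional Canonical Weight Functions: Exact Criteria for Compact Cross-Correlation Operators

Claude

*Autonomous unpublished manuscript*

He, Müller and Wang (2003) showed that two square integrable processes have square integrable canonical weight functions if two double series in the correlations of their principal component scores converge. We replace this by a necessary and sufficient condition. It applies to all canonical correlations above the essential norm of the cross-correlation operator, hence to all nonzero ones when that operator is compact. We also consider typical pairs, whose score correlations are drawn independently with mean zero and prescribed variances. If the operator is almost surely compact and the standardized correlations have uniformly bounded densities, then the probability that all weight functions exist is one when two explicit thresholds vanish, and zero otherwise. The existence half needs no densities. For random signs it covers pairs that no sufficient condition on eigenvalues and absolute correlations can cover.

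*Key words:* Canonical correlation, functional data analysis, inverse problem, Picard condition, random operator, self-avoiding walk

## 1. Introduction

When two curves are recorded for each subject, their dependence can be summarized by the canonical correlations of Hotelling (1936). The accompanying weight functions show which features of the curves carry the dependence. They solve an inverse problem, and in infinite dimensions they may fail to exist.

Leurgans, Moyeed and Silverman (1993) showed that the sample problem requires regularization. For the population problem, He, Müller and Wang (2003, Theorem 4.8) proved existence under a summability condition on the correlations of the principal component scores. Conditions of the same form underlie the canonical regression of He et al. (2010) and the multiple-set theory of Yamamoto and Terada (2026). Buenfil and Lila (2024) assume instead that finitely many coordinates carry all the correlation. Cupidon et al. (2008) studied non-attainment of the maximal correlation and its repair by regularization. Eubank and Hsing (2008) used reproducing kernels to obtain canonical variables that need not correspond to square integrable weights. The general conditions for square integrable weights in this literature are sufficient but not necessary.

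We give two exact criteria. First, we split the series of He, Müller and Wang into one series for each canonical component. For compact cross-correlation operators, existence is equivalent to the convergence of each of these, whereas their theorem requires the sum over all components to be finite. Second, we ask what the sizes of the score correlations alone imply for a typical pair. For independent correlations with bounded standardized densities and a compact operator, the answer is determined by products of variances along chains of distinct scores.

Several tools come from other fields. The first criterion extends the Picard condition of functional regression (Cardot, Ferraty and Sarda, 2003). It rests on a two-sided Galerkin estimate, known for compact operators (Babuška and Osborn, 1989), which we prove in the form needed. Expansions of resolvents in self-avoiding walks are used in the fractional moment approach to Anderson localization (Aizenman and Molchanov, 1993; see Tautenhahn, 2011). Studying an eigenvector by deleting a row and column is standard for random matrices (O'Rourke, Vu and Wang, 2016). Our converse iterates this deletion for negative moments of the eigenvector itself.

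Section 2 fixes notation. The criterion for a given pair is in Section 3, and the criterion for typical pairs is in Section 4. Section 5 contains the proofs, and an appendix lists the facts quoted without proof.

## 2. Canonical correlation for pairs of random functions

Let $X\in L_2(\mathcal T_1)$ and $Y\in L_2(\mathcal T_2)$ be centered, with $E\|X\|^2+E\|Y\|^2<\infty$. Write their Karhunen–Loève expansions as
$$X=\sum_i\xi_i\theta_i,\qquad Y=\sum_j\zeta_j\varphi_j ,$$
where $\lambda_{Xi}=E\xi_i^2$ and $\lambda_{Yj}=E\zeta_j^2$ are positive and nonincreasing. We take both expansions to be infinite. Sections 2 and 3 hold with finite sums if one terminates.

The matrix $R$ with entries $r_{ij}=\operatorname{Corr}(\xi_i,\zeta_j)$ represents the cross-correlation operator. By the Cauchy–Schwarz inequality it is a contraction on $\ell^2$, and every contraction arises from a Gaussian pair. Let $\rho_1\ge\rho_2\ge\cdots$ be its singular values, defined by the max-min formula (A1). Their limit $\rho_\infty$ is the essential norm of $R$, which is zero exactly when $R$ is compact. For $\rho_k>\rho_\infty$ there are orthonormal vectors $p_k$ and orthonormal vectors $q_k$ with
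$$Rq_k=\rho_kp_k,\qquad R^*p_k=\rho_kq_k .$$
The candidate weight functions are the formal series
$$u_k=\sum_i\lambda_{Xi}^{-1/2}p_k(i)\theta_i,\qquad v_k=\sum_j\lambda_{Yj}^{-1/2}q_k(j)\varphi_j .$$
Thus $u_k\in L_2$ means $\|p_k\|_X<\infty$, where $\|p\|_X^2=\sum_ip(i)^2/\lambda_{Xi}$.

Hotelling's problem is to maximize successively the covariance of $U=\langle u,X\rangle$ and $V=\langle v,Y\rangle$ over $u,v\in L_2$. At each step $U$ and $V$ must have unit variances and be uncorrelated with the pairs already found. The following reduction is standard.

**Proposition 2.1** *Suppose $\rho_m>\rho_{m+1}$. The first $m$ steps of Hotelling's problem have solutions if and only if $u_k,v_k\in L_2$ for all $k\le m$. In that case $(u_k,v_k)$ solves step $k$, with value $\rho_k$, and $U_k=\langle u_k,X\rangle$, $V_k=\langle v_k,Y\rangle$ satisfy*
$$\operatorname{Corr}(U_k,U_l)=\operatorname{Corr}(V_k,V_l)=\delta_{kl},\qquad \operatorname{Corr}(U_k,V_l)=\rho_k\delta_{kl}. \tag{1}$$

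Theorem 4.8 of He, Müller and Wang (2003) gives these conclusions for all nonzero $\rho_k$ under their Condition 4.5, which reads
$$\sum_{i,j}\frac{r_{ij}^2}{\lambda_{Xi}}<\infty,\qquad \sum_{i,j}\frac{r_{ij}^2}{\lambda_{Yj}}<\infty . \tag{2}$$
We state most results for $u_k$. Exchanging $X$ and $Y$ gives those for $v_k$.

## 3. Characterization of existence through truncated processes

Let $\rho_{k,n}$ be the $k$-th canonical correlation between $\sum_{i\le n}\xi_i\theta_i$ and $Y$, with $\rho_{k,n}=0$ for $n<k$. Then $\rho_{k,n}^2$ is the $k$-th eigenvalue of the leading $n\times n$ block of $RR^*$, and $\rho_{k,n}$ increases to $\rho_k$. Let $u_{k,n}\in\operatorname{span}\{\theta_1,\dots,\theta_n\}$ be the corresponding weight function. Define
$$D_{Xk}=\sum_{n=1}^\infty\frac{\rho_{k,n}^2-\rho_{k,n-1}^2}{\lambda_{Xn}}, \tag{3}$$
and define $D_{Yk}$ by truncating $Y$ instead. Each term compares the squared correlation gained from one more principal component with the variance of that component.

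**Theorem 3.1** *For every pair $X,Y$ as above, the following hold.*

(a) $\sum_kD_{Xk}=\sum_{i,j}r_{ij}^2/\lambda_{Xi}$.

(b) *Let $\rho>\rho_\infty$ be one of the $\rho_k$, and let $J=\{k:\rho_k=\rho\}$. Then $u_k\in L_2$ for all $k\in J$ if and only if $D_{Xk}<\infty$ for all $k\in J$.*

(c) *Suppose in (b) that $J=\{k\}$. If $D_{Xk}<\infty$, then $u_{k,n}\to u_k$ in $L_2$ for a suitable choice of signs. Otherwise $\|u_{k,n}\|\to\infty$.*

Together with Proposition 2.1, part (b) gives the following.

**Corollary 3.2** *Let $R$ be compact. Hotelling's problem has square integrable solutions for all nonzero canonical correlations if and only if*
$$D_{Xk}+D_{Yk}<\infty\quad\text{for each }k. \tag{4}$$
*These solutions satisfy (1).*

Condition (2) makes $R$ Hilbert–Schmidt, and by part (a) it says precisely that $\sum_k(D_{Xk}+D_{Yk})<\infty$. The earlier theorem is therefore a special case of Corollary 3.2.

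**Example 3.3** If $R$ has rank one, then $D_{X1}=\rho_1^2\|p_1\|_X^2$ and we recover the Picard condition. If $R$ is diagonal with positive, strictly decreasing entries, then $D_{Xk}=r_{kk}^2/\lambda_{Xk}$ is always finite, even when $R$ is not compact.

The restriction $\rho>\rho_\infty$ cannot be dropped. For the diagonal matrix with $r_{nn}^2=1-2^{-n}\lambda_{X,n+1}/\lambda_{X1}$ we have $D_{X1}<\infty$, but the maximal correlation $\rho_1=\rho_\infty=1$ is not attained.

## 4. Existence of weight functions for typical pairs of processes

Criterion (4) depends on the signs of the $r_{ij}$, whereas (2) uses only their sizes. To find what the sizes typically imply, we randomize the coefficients, as in the theory of random series (Kahane, 1985). The eigenvalues and eigenfunctions stay fixed. From now on, probabilities refer to the choice of $R$.

**Condition 4.1** We have $r_{ij}=\sigma_{ij}\varepsilon_{ij}$, where the $\sigma_{ij}\ge0$ are nonrandom and the $\varepsilon_{ij}$ are independent with mean zero and variance one. The operator $R$ is almost surely bounded.

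**Condition 4.2** The $\varepsilon_{ij}$ have densities bounded by a common constant $M$, and $R$ is almost surely compact.

Compactness holds, for instance, if $\sum\sigma_{ij}^2<\infty$. We define $\rho_k$ and $u_k$ from $R$ whatever its norm. When $\|R\|>1$, the matrix $R/\|R\|$ describes a pair of processes with the same $u_k$ and $v_k$.

Let $\mathcal V$ have one vertex for each score $\xi_i$ and one for each $\zeta_j$. Put $K(x,y)=\sigma_{ij}^2$ if $x,y$ are the vertices of $\xi_i,\zeta_j$ in either order, and $K(x,y)=0$ if they belong to the same process. Two vertices are neighbors if $K(x,y)>0$. Put $a(x)=1/\lambda_{Xi}$ at the vertex of $\xi_i$, and $a(x)=0$ at the vertices of $Y$.

A *chain* of length $n\ge 0$ is a sequence $\gamma=(x_0,\dots,x_n)$ of distinct vertices, and $K(\gamma)=\prod_{l=1}^nK(x_{l-1},x_l)$. Summing over chains of length $n$ starting at $x$, define
$$Z_n(x)=\sum_\gamma K(\gamma)a(x_n),\qquad 
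\tau_X=\inf\Big\{t>0:\ \sum_{n\ge1}t^{-2n}Z_n(x)<\infty\ \text{ for all }x\in\mathcal V\Big\}, \tag{5}$$
with $\inf\emptyset=\infty$. Define $\tau_Y$ symmetrically. Thus $\tau_X=0$ means that, for each $x$, all $Z_n(x)$ are finite and $Z_n(x)^{1/n}\to0$. For comparison, when $|r_{ij}|=\sigma_{ij}$ the first series in (2) is $\sum_xZ_1(x)$.

**Theorem 4.3** *Assume Condition 4.1.*

(a) *Almost surely, $u_k\in L_2$ for every $k$ with $\rho_k>\tau_X+\rho_\infty$.*

(b) *If Condition 4.2 holds and the graph on $\mathcal V$ is connected, then almost surely $u_k\notin L_2$ for every $k$ with $0<\rho_k<c\,\tau_X$. Here $c=1/(2\sqrt2\,eM)$. For Gaussian $\varepsilon_{ij}$ one may take $c=\exp(E\log|\varepsilon_{11}|)=0.5298\ldots$*

(c) *If Condition 4.2 holds, then for any graph*
$$P\big(u_k,v_k\in L_2\text{ for all }k\text{ with }\rho_k>0\big)=\begin{cases}1,&\tau_X=\tau_Y=0,\\ 0,&\text{otherwise.}\end{cases}$$

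Under the assumptions of (b), either almost surely all $u_k$ exist, or almost surely only finitely many do. When $0<\tau_X<\infty$, the theorem does not decide the finitely many components with $c\tau_X\le\rho_k\le\tau_X$. For random signs, we prove only (a).

The threshold can be bounded without enumerating chains. Write $Kh(x)=\sum_yK(x,y)h(y)$. Limits in $x$ are taken as $x$ leaves every finite set.

**Proposition 4.4** (a) *If $0<h<\infty$, $h\ge a$ and $Kh<\infty$ on $\mathcal V$, then $\tau_X^2\le\limsup_x Kh(x)/h(x)$.*

(b) *If the row and column sums of $(\sigma_{ij}^2)$ are finite and tend to zero, and $\sup_j\sum_i\sigma_{ij}^2/\lambda_{Xi}<\infty$, then $\tau_X=0$.*

**Example 4.5** Let $\lambda_{Xi}=\lambda_{Yi}=i^{-\alpha}$ with $\alpha>2$. For $\nu>2$ put
$$\sigma_{ij}^2=\sigma^2\max(i,j)^{-\nu}\quad\text{if }\max(i,j)\le\min(i,j)^2+1,$$
and $\sigma_{ij}=0$ otherwise. Choose $\sigma>0$ so that $3\sum\sigma_{ij}^2\le1$. The graph is connected, and $R$ is a Hilbert–Schmidt contraction whenever all $|\varepsilon_{ij}|\le\sqrt3$. We verify in Section 5 that
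$$\tau_X=\tau_Y=\begin{cases}0,&\nu>1+\alpha/2,\\ \sigma\sqrt{2/\alpha},&\nu=1+\alpha/2,\\ \infty,&\nu<1+\alpha/2.\end{cases} \tag{6}$$

Suppose first that $r_{ij}=\pm\sigma_{ij}$. Condition (2) holds exactly when $\nu>2+\alpha$. Theorem 4.3 gives all weight functions for almost every choice of signs as soon as $\nu$ exceeds half of this value. If all signs are positive, however, then
$$u_1\notin L_2\quad\text{for }\nu<(3+\alpha)/2. \tag{7}$$
For $1+\alpha/2<\nu<(3+\alpha)/2$, almost all of these pairs therefore have all their weight functions, yet no sufficient condition involving only the eigenvalues and the $|r_{ij}|$ applies to any of them.

Suppose next that the $\varepsilon_{ij}$ are uniform on $[-\sqrt3,\sqrt3]$. In the three cases of (6), almost surely all, finitely many, and none of the weight functions exist, respectively. In the middle case $u_1$ and $v_1$ exist with positive probability, because $\rho_1\ge\sigma|\varepsilon_{11}|$.

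## 5. Auxiliary results and proofs

Let $P_n$ be the projection of $\ell^2$ onto the first $n$ coordinates, and let $Q_n=I-P_n$. Put $A=RR^*$. Let $f_{k,n}\in P_n\ell^2$, $k\le n$, be orthonormal eigenvectors of $P_nAP_n$ with eigenvalues $\rho_{k,n}^2$.

**Proposition 5.1** *Let $\rho$ and $J$ be as in Theorem 3.1(b), and let $\Pi$ project onto $\operatorname{span}\{p_k:k\in J\}$. There are constants $C_1,C_2>0$ such that, for large $n$,*
$$C_1\sum_{k\in J}\|Q_np_k\|^2\le\sum_{k\in J}(\rho^2-\rho_{k,n}^2)\le C_2\sum_{k\in J}\|Q_np_k\|^2, \tag{8}$$
*and $\|(I-\Pi)f_{k,n}\|\le C_2\|Q_n\Pi\|$ for $k\in J$.*

**Proof of Proposition 5.1** Write $Q=Q_n$. Let $G$ equal $(\rho^2-A)^{-1}$ on the kernel of $\Pi$ and zero on its range. Since $\rho>\rho_\infty$, this operator is bounded, and the spectral subspace of $A$ for $[\rho^2,\infty)$ is finite-dimensional. Hence $G=G_0+G_1$, with $G_0\ge\rho^{-2}I$ and $G_1$ of finite rank. As $\|QG_1Q\|\to0$, for large $n$ the operator $QGQ$ has an inverse $L$ on $Q\ell^2$, and
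$$\|G\|^{-1}I\le L\le2\rho^2I .$$

Fix $k\in J$, and put
$$f=f_{k,n},\quad d=\rho^2-\rho_{k,n}^2,\quad w=QAf,\quad \eta=(I-\Pi)f,\quad y=Q\Pi f .$$
Then $(\rho^2-A)f=df-w$. Applying $G$ and $\Pi$ gives
$$\eta=dGf-Gw,\qquad d\,\Pi f=\Pi w .$$
Since $Qf=0$, we have $y=-Q\eta$, so $w=L(y+dQGf)$. It follows that
$$\|\eta\|=O(d+\|y\|),\qquad d\|\Pi f\|^2=\langle w,y\rangle=\langle Ly,y\rangle+O(d\|y\|).$$
Now $d\to0$ and $\|y\|\le\|Q\Pi\|\to0$. Thus $\|\Pi f\|\to1$ and $d=(1+o(1))\langle Ly,y\rangle$. In particular $d$ lies between constant multiples of $\|y\|^2$, and $\|\eta\|=O(\|y\|)$.

Finally, the Gram matrix of the $|J|$ vectors $\Pi f_{k,n}$ tends to the identity, and $\Pi$ has rank $|J|$. Therefore
$$\sum_{k\in J}\|Q\Pi f_{k,n}\|^2=(1+o(1))\sum_{k\in J}\|Qp_k\|^2,$$
which proves (8). ◇

**Proof of Proposition 2.1** The map $u\mapsto p=(\lambda_{Xi}^{1/2}\langle u,\theta_i\rangle)_i$ takes $L_2$ onto the dense subspace $\{p:\|p\|_X<\infty\}$ of $\ell^2$, and similarly for $v\mapsto q$. The variances become $\|p\|^2,\|q\|^2$, and the covariance becomes $\langle p,Rq\rangle$.

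Suppose the first $k-1$ steps have produced singular pairs. The constraints at step $k$ then amount to orthogonality to these vectors. The two dense subspaces contain these vectors, so they meet the orthogonal complements in dense sets. The supremum is therefore $\rho_k$, and the maximizers are exactly the admissible singular pairs for $\rho_k$. Since $\rho_m>\rho_{m+1}$, any $m$ successive solutions span the same spaces as $p_1,\dots,p_m$ and $q_1,\dots,q_m$. The assertions follow. ◇

**Proof of Theorem 3.1** (a) Taking traces gives $\sum_k(\rho_{k,n}^2-\rho_{k,n-1}^2)=\sum_jr_{nj}^2$. All terms are nonnegative, so we may divide by $\lambda_{Xn}$ and sum in either order.

(b) Put $a_0=0$ and $a_n=1/\lambda_{Xn}$. This sequence is nondecreasing, and for summable $d_n\ge0$,
$$\sum_{n\ge1}a_nd_n=\sum_{n\ge0}(a_{n+1}-a_n)\sum_{i>n}d_i .$$
Apply this to $d_n=\sum_{k\in J}p_k(n)^2$ and to $d_n=\sum_{k\in J}(\rho_{k,n}^2-\rho_{k,n-1}^2)$. By (8), their tails are comparable for large $n$. Hence $\sum_{k\in J}\|p_k\|_X^2$ and $\sum_{k\in J}D_{Xk}$ are finite together.

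(c) Choose signs so that $f_{k,n}=\omega_np_k+\eta_n$, with $\eta_n\perp p_k$ and $\omega_n\to1$. Then $f_{k,n}-\omega_nP_np_k=P_n\eta_n$, and
$$\|P_n\eta_n\|_X^2\le C_2^2\,\|Q_np_k\|^2/\lambda_{Xn}\le C_2^2\,\|Q_np_k\|_X^2 .$$
If $\|p_k\|_X<\infty$, this gives $\|u_{k,n}-u_k\|=\|f_{k,n}-p_k\|_X\to0$. Otherwise Fatou's lemma gives $\|f_{k,n}\|_X\to\infty$. ◇

We turn to Section 4. On $\ell^2(\mathcal V)$, with coordinate vectors $e_x$, let
$$T=\begin{pmatrix}0&R\\R^*&0\end{pmatrix},\qquad \|\psi\|_X^2=\sum_xa(x)|\psi(x)|^2 .$$
The vector $(p_k,q_k)/\sqrt2$ is an eigenvector of $T$ for $\rho_k$. For $S\subseteq\mathcal V$, let $P_S$ be the coordinate projection and $T_S=P_STP_S$. Whenever a vertex $x\in S$ has been specified, we write
$$S'=S\setminus\{x\},\qquad b=P_{S'}Te_x .$$
The vector $b$ is independent of $T_{S'}$. If $T_S\psi=\rho\psi$ with $\rho>0$, then
$$(\rho-T_{S'})P_{S'}\psi=\psi(x)b,\qquad \rho\psi(x)=\langle b,\psi\rangle . \tag{9}$$

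**Lemma 5.2** *Let $0<h<\infty$, $Kh<\infty$ and $\limsup Kh/h<t^2$. For each $x_0$, the sum of $t^{-2n}K(\gamma)h(x_n)$ over all chains $\gamma=(x_0,\dots,x_n)$, $n\ge0$, is finite.*

*Proof.* Put $\kappa=Kh/h$ and write $K(x,y)h(y)=h(x)\kappa(x)\pi(x,y)$, where $\pi\ge0$ has row sums at most one. Then
$$K(\gamma)h(x_n)=h(x_0)\prod_{l=1}^n\kappa(x_{l-1})\pi(x_{l-1},x_l).$$
For some $0<t_1<t$, only finitely many vertices have $\kappa>t_1^2$. A chain visits each of them at most once, so $\prod_l\kappa(x_{l-1})\le Ct_1^{2n}$. For each $n$, the products of the $\pi$'s sum to at most one. ◇

**Proof of Proposition 4.4** Part (a) follows directly from Lemma 5.2. For (b), summing over the last vertex bounds $Z_n(x)$ by $\sup Ka$ times the sum of $K(\gamma)$ over chains of length $n-1$ from $x$. Now use Lemma 5.2 with $h=1$ and any $t>0$. ◇

**Proof of Theorem 4.3(a)** We may assume $\tau_X<\infty$. Fix rationals $t>\tau_X$ and $\delta>0$, a finite set $F$, and $o\in F$. Put $s=t+\delta$, and let $z\in\mathbb C$ with $|z|=s$. For finite $S\subseteq F^c$ define, on the event $\mathcal E_S=\{\|T_S\|\le\delta\}$,
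$$f_S=e_o+(z-T_S)^{-1}P_STe_o .$$
For $x\in S$ we have $P_S(z-T)f_S=0$ and $P_S(z-T)f_{S'}=-(Tf_{S'})(x)e_x$. The difference $f_S-f_{S'}$ is supported in $S$, and $\|(z-T_S)^{-1}\|\le1/t$. Hence
$$|f_S(x)|\le t^{-1}\Big|\sum_yT(x,y)f_{S'}(y)\Big|\quad\text{on }\mathcal E_S .$$

Both $f_{S'}$ and the event $\mathcal E_{S'}\supseteq\mathcal E_S$ are independent of row $x$. Thus $m(S,x)=E[|f_S(x)|^2;\mathcal E_S]$ satisfies
$$m(S,x)\le t^{-2}\Big(K(o,x)+\sum_{y\in S'}m(S',y)K(y,x)\Big).$$
By induction on $|S|$, $m(S,x)$ is at most the sum of $t^{-2n}K(\gamma)$ over chains $(o,x_1,\dots,x_n)$ with all $x_l\in S$ and $x_n=x$. Consequently
$$E\big[\|P_Sf_S\|_X^2;\mathcal E_S\big]\le\sum_{n\ge1}t^{-2n}Z_n(o)<\infty, \tag{10}$$
uniformly in $S$ and $z$.

Expand $P_Sf_S=\sum_{l\ge0}z^{-l-1}T_S^lP_STe_o$, average (10) over the circle $|z|=s$, and use Parseval's identity. Then let $S\uparrow F^c$, so that $T_S\to T_{F^c}$ strongly. With $g_{o,l}=T_{F^c}^lP_{F^c}Te_o$, Fatou's lemma gives
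$$\sum_{l\ge0}s^{-2l-2}\|g_{o,l}\|_X^2<\infty\quad\text{almost surely on }\{\|T_{F^c}\|\le\delta\}. \tag{11}$$
Outside one null set, this holds for all of the countably many choices of $t,\delta,F,o$.

Take such an outcome and any $\rho_k>\tau_X+\rho_\infty$. Choose $t>\tau_X$ and $\delta>\rho_\infty$ with $s=t+\delta<\rho_k$. By (A1), there is a finite $F$ with $\|T_{F^c}\|\le\delta$. Every eigenvector $\psi$ for $\rho_k$ satisfies
$$P_{F^c}\psi=\sum_{o\in F}\psi(o)\sum_{l\ge0}\rho_k^{-l-1}g_{o,l}.$$
By (11), $\|g_{o,l}\|_X=O(s^l)$. Hence $\|\psi\|_X<\infty$. ◇

Three further lemmas are needed for the converse. Conditions 4.1 and 4.2 are in force until the end of the proof of Theorem 4.3. We use the conventions $0^{-\beta}=\infty$ and $\infty^{-\beta}=0$.

**Lemma 5.3** *Let $0<\beta<1$.*

(a) *There are constants $c_\beta>0$, tending to the constant $c$ of Theorem 4.3(b) as $\beta\downarrow0$, such that for finitely supported nonrandom $w$,*
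$$E\Big|\sum w_{ij}\varepsilon_{ij}\Big|^{-\beta}\le\Big(c_\beta^2\sum w_{ij}^2\Big)^{-\beta/2}.$$

(b) *Let $\mathcal G$ be an event, and let countably many random variables $\Theta_y\ge0$ satisfy $E[\Theta_y^{-\beta/2};\mathcal G]\le m_y^{-\beta/2}$, where $0\le m_y<\infty$. For nonrandom $w_y\ge0$,*
$$E\Big[\Big(\sum w_y\Theta_y\Big)^{-\beta/2};\mathcal G\Big]\le\Big(\sum w_ym_y\Big)^{-\beta/2}.$$

(c) *The sums $\sum_yK(x,y)$ are finite and tend to zero.*

*Proof.* (a) Normalize $\sum w_{ij}^2=1$. By (A4), the density of the sum is at most $\sqrt2M$. Under this bound the negative moment is largest for the centered uniform density of that height. This gives $c_\beta=(1-\beta)^{1/\beta}/(2\sqrt2M)$. In the Gaussian case take $c_\beta=(E|\varepsilon_{11}|^{-\beta})^{-1/\beta}$.

(b) It suffices to treat finite sums with all $w_ym_y>0$. With $m=\sum w_ym_y$, convexity gives
$$\Big(\sum w_y\Theta_y\Big)^{-\beta/2}\le m^{-\beta/2}\sum\frac{w_ym_y}{m}\Big(\frac{\Theta_y}{m_y}\Big)^{-\beta/2}.$$
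Integrate over $\mathcal G$.

(c) By (a) and (b), $E\|Te_x\|^{-\beta}\le(c_\beta^2\sum_yK(x,y))^{-\beta/2}$. The left side is positive. It tends to infinity by Fatou's lemma, since compactness gives $\|Te_x\|\to0$ almost surely. ◇

**Lemma 5.4** *Let $S_0\subseteq\mathcal V$ be nonrandom. Almost surely, each positive eigenvalue of $T_{S_0}$ is simple, and the support of its eigenvector is a connected component of $S_0$.*

*Proof.* Put $N_S(\rho)=\ker(\rho-T_S)$. We first establish two almost sure properties of a nonrandom set $S$.

(i) *Distinct components of $S$ share no positive eigenvalue.* Fix $\rho>0$ and $x\in S$. If some $\psi\in N_S(\rho)$ has $\psi(x)\ne0$, then (9) gives $\rho=\langle b,Gb\rangle$, where $G$ is the bounded pseudo-inverse of $\rho-T_{S'}$.

Condition on $T_{S'}$. If $G(y,y')=0$ for all neighbors $y,y'\in S'$ of $x$, the quadratic form is zero. Otherwise it is a nonconstant polynomial in one or two entries of $b$ that have densities, when the other entries are fixed. In either case it equals $\rho$ with probability zero. Thus a fixed $\rho>0$ is almost surely not an eigenvalue. Distinct components are independent and have countable spectra, so (i) follows.

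(ii) *For all $x\in S$ and $\rho>0$: if some $\phi\in N_{S'}(\rho)$ is nonzero at a neighbor of $x$, then $\dim N_S(\rho)<\dim N_{S'}(\rho)$.* Given $T_{S'}$, there are countably many such $\rho$. Choose one $\phi$ for each. Almost surely every $\langle b,\phi\rangle$ is nonzero, since it contains an independent summand with a density.

For $\psi\in N_S(\rho)$, pairing the first equation of (9) with $\phi$ gives $\psi(x)=0$. Then (9) gives $\psi\in N_{S'}(\rho)$ and $\psi\perp b$. Since $\phi\not\perp b$, (ii) follows.

Almost surely, (i) and (ii) hold for all $S$ obtained by deleting finitely many vertices from $S_0$. Fix such an outcome and $\rho>0$. By (i), $N_S(\rho)$ is supported in one component of $S$. Call $S$ *defective* if a nonzero $\psi\in N_S(\rho)$ vanishes somewhere in that component. This is the case whenever $\dim N_S(\rho)\ge2$.

If $S$ is defective, choose a zero $x$ of $\psi$ adjacent to its support. Then $\psi\in N_{S'}(\rho)$, and (ii) gives $\dim N_{S'}(\rho)>\dim N_S(\rho)\ge1$. So $S'$ is defective too. Iterating produces unbounded multiplicities, whereas the max-min formula gives $\dim N_S(\rho)\le\#\{k:\rho_k\ge\rho\}<\infty$. Hence $S_0$ is not defective. ◇

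**Lemma 5.5** *Consider an outcome for which $T$ is compact and $\rho_k>0$ is simple, with unit eigenvector $\psi$. Let $s>\rho_k$. For all sufficiently large finite $F$ and every $S\supseteq F$, the $k$-th largest eigenvalue $\rho_S$ of $T_S$ is positive and simple, its unit eigenvector $\psi_S$ satisfies $P_F\psi_S\neq0$, and*
$$|\langle b,\psi_{S'}\rangle|\le s\,|\psi_S(x)|\quad\text{for all }x\in S\setminus F. \tag{12}$$
*Moreover $\psi_S\to\psi$, up to sign, as $S\uparrow\mathcal V$.*

*Proof.* Uniformly in $S\supseteq F$, we have $\|T-T_S\|\le2\|TP_{F^c}\|\to0$ as $F\uparrow\mathcal V$. By (A2), this gives all assertions except (12). It also gives a fixed $g>0$ such that, for large $F$, the spectrum of $T_{S'}$ on $\psi_{S'}^\perp$ has distance at least $g$ from $\rho_S$.

Write $P_{S'}\psi_S=\omega\psi_{S'}+\eta$ with $\eta\perp\psi_{S'}$. The first equation of (9) gives $\|\eta\|\le|\psi_S(x)|\,\|b\|/g$. The second then gives
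$$|\omega|\,|\langle b,\psi_{S'}\rangle|\le(\rho_S+\|b\|^2/g)\,|\psi_S(x)| .$$
As $F\uparrow\mathcal V$, we have $|\omega|\to1$, $\rho_S\to\rho_k$ and $\|b\|\le\|TP_{F^c}\|\to0$, uniformly in $S$ and $x$. ◇

**Proof of Theorem 4.3(b)** Fix $k$ and a rational $s$ with $0<s<c\tau_X$. By Lemma 5.4, $\rho_k$ is almost surely simple if it is positive. Let $\psi$ be its unit eigenvector. It suffices to show that $\|\psi\|_X=\infty$ almost surely on $\{0<\rho_k<s\}$.

Choose $\beta$ such that $t=s/c_\beta<\tau_X$. Give a chain of length $n$ the *mass* $t^{-2n}K(\gamma)a(x_n)$. By (5), the chains from some vertex $x_0$ have infinite total mass.

*Step 1: selecting chains.* Let $F\ni x_0$ be finite and connected. Cut each chain from $x_0$ at its last vertex in $F$. The sum of $t^{-2n}K(\gamma)$ over the possible initial pieces is finite, by Lemmas 5.2 and 5.3(c). Hence, for some $o\in F$, the chains $(o,x_1,\dots,x_n)$ with $n\ge1$ and $x_1,\dots,x_n\notin F$ have infinite mass.

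Enumerate $F^c$. Split these chains according to whether they contain the first vertex, and keep a part of infinite mass. Repeat with each later vertex. This defines a nonrandom set $B\subseteq F^c$ such that, for every finite $H\subseteq F^c$, the subfamily $\Gamma_H$ determined by
$$\{x_1,\dots,x_n\}\cap H=B\cap H$$
has infinite mass. Fix one such pair $(o,B)$ for each $F$.

*Step 2: selecting events.* Fix $F$, a finite $H\subseteq F^c$, and a rational $\delta>0$. Call $S\supseteq F$ *marked* if $S\cap H=H\setminus B$. For finite $S\supseteq F$, let $\mathcal G_S$ be the event that every $S_1$ with $F\subseteq S_1\subseteq S$ has the following properties:

- the $k$-th largest eigenvalue of $T_{S_1}$ is positive and simple;
- (12) holds with $S_1$ in place of $S$;
- $|\psi_{S_1}(o)|\ge\delta$ if $S_1$ is marked.

The event $\mathcal G_S$ depends only on $T_S$ and decreases as $S$ grows. Put $\mathcal G=\{\rho_k>0\}\cap\bigcap_S\mathcal G_S$.

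We claim that the countably many events $\mathcal G$ cover $\{0<\rho_k<s\}$ up to a null set. Since the graph is connected, the set $F$ in Lemma 5.5 can be taken connected and containing $x_0$. Put $S_0=\mathcal V\setminus B$. Lemma 5.4 holds simultaneously for the countably many nonrandom sets of this form. The support of $\psi_{S_0}$ is therefore a component of $S_0$. It meets $F$, so it contains $F$, and $\psi_{S_0}(o)\ne0$.

A marked set $S$ agrees with $S_0$ on $F\cup H$, whence
$$\|T_S-T_{S_0}\|\le2\|TP_{(F\cup H)^c}\| .$$
By (A2), for large $H$ and small $\delta$ all marked $S$ satisfy $|\psi_S(o)|\ge\delta$. This proves the claim, and we now work with one fixed $\mathcal G$.

*Step 3: negative moments.* Let $S\supseteq F$ be finite and $x\in(S\setminus F)\cup\{o\}$. Let $W(S,x)$ be the sum of $t^{-2n}K(\gamma)$ over chains $(o,x_1,\dots,x_n)$ ending at $x$, with $n\ge0$ and $x_1,\dots,x_n\in S\setminus F$, for which $S\setminus\{x_1,\dots,x_n\}$ is marked. Thus $W(S,o)$ is one if $S$ is marked and zero otherwise. For $x\ne o$, deleting the last vertex gives
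$$W(S,x)=t^{-2}\sum_{y\in(S'\setminus F)\cup\{o\}}K(x,y)W(S',y). \tag{13}$$

We show by induction on $|S|$ that
$$E\big[|\psi_S(x)|^{-\beta};\mathcal G_S\big]\le\big(\delta^2W(S,x)\big)^{-\beta/2}. \tag{14}$$
For $x=o$ this follows from the definition of $\mathcal G_S$, which also settles $S=F$. For $x\in S\setminus F$, use (12) and $\mathcal G_S\subseteq\mathcal G_{S'}$. Then condition on $T_{S'}$ and apply Lemma 5.3(a):
$$\begin{aligned}
E\big[|\psi_S(x)|^{-\beta};\mathcal G_S\big]
&\le s^\beta E\big[|\langle b,\psi_{S'}\rangle|^{-\beta};\mathcal G_{S'}\big]\\
&\le E\Big[\Big(t^{-2}\sum_yK(x,y)\psi_{S'}(y)^2\Big)^{-\beta/2};\mathcal G_{S'}\Big].
\end{aligned}$$
Discard the terms with $y\in F\setminus\{o\}$. The induction hypothesis, Lemma 5.3(b) and (13) now give (14).

*Step 4: the limit.* Let $S$ increase to $\mathcal V$ through finite sets containing $F\cup H$. For $x\notin F$, $W(S,x)$ increases to the sum $W(x)$ of $t^{-2n}K(\gamma)$ over the chains in $\Gamma_H$ ending at $x$. This sum is finite by Lemma 5.2. Lemma 5.5 and Fatou's lemma give
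$$E[|\psi(x)|^{-\beta};\mathcal G]\le(\delta^2W(x))^{-\beta/2}.$$
By Lemma 5.3(b) and Step 1,
$$E\big[\|\psi\|_X^{-\beta};\mathcal G\big]\le\Big(\delta^2\sum_{x\notin F}a(x)W(x)\Big)^{-\beta/2}=0 .$$
Hence $\|\psi\|_X=\infty$ almost surely on $\mathcal G$. ◇

**Proof of Theorem 4.3(c)** If both thresholds vanish, apply (a) with $\rho_\infty=0$. Suppose instead that, say, $\tau_X>0$. Then some component $\mathcal C$ has a positive threshold $\tau_{\mathcal C}$, defined by restricting (5) to $x\in\mathcal C$. The proof of (b) applies unchanged with $\mathcal C$ and $T_{\mathcal C}$ in place of $\mathcal V$ and $T$. By Lemma 5.4, every eigenvector of $T_{\mathcal C}$ with positive eigenvalue is a multiple of some $(p_k,q_k)$. It remains to find an eigenvalue of $T_{\mathcal C}$ in $(0,c\tau_{\mathcal C})$.

If $\tau_{\mathcal C}=\infty$, the largest eigenvalue will do, since $\mathcal C$ contains an edge and so $T_{\mathcal C}\ne0$ almost surely. If $0<\tau_{\mathcal C}<\infty$, all $Z_n(x)$ with $x\in\mathcal C$ are finite, and for some $x$ infinitely many are nonzero. So $\mathcal C$ contains arbitrarily long chains with $K(\gamma)>0$.

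Such a chain with $2m$ vertices determines an $m\times m$ minor of $R$ that is a nonzero polynomial in the $\varepsilon_{ij}$, and hence is almost surely nonzero. Thus $T_{\mathcal C}$ has infinite rank. It is compact with symmetric spectrum, so it has arbitrarily small positive eigenvalues. ◇

**Proof for Example 4.5** For $r_{ij}=\pm\sigma_{ij}$, each series in (2) is comparable to $\sum_mm^{1+\alpha-\nu}$. This gives the range $\nu>2+\alpha$.

For (6), take $h=i^\alpha$ at both vertices with index $i$. The indices $j\le i$ contribute at most $\sigma^2i^{1-\nu}\to0$ to $Kh/h$. The remaining contribution is
$$\sigma^2i^{-\alpha}\sum_{i<j\le i^2+1}j^{\alpha-\nu}. \tag{15}$$
Its limit $\Lambda$ is $0$, $2\sigma^2/\alpha$ or $\infty$ in the three cases. Proposition 4.4(a) gives $\tau_X^2\le\Lambda$.

Conversely, let $0<\Lambda'<\Lambda$, and start at a vertex $x$ of $X$ from whose index onward (15) exceeds $\Lambda'$. Paths with strictly increasing indices are chains. Summing over them gives $Z_n(x)\ge h(x)(\Lambda')^n$ for even $n$. Hence $\tau_X^2=\Lambda$, and $\tau_Y=\tau_X$ by symmetry.

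For (7), let $r_{ij}=\sigma_{ij}$. By (A3), $\rho_1$ is simple and we may take $p_1=q_1>0$. Put
$$n_l=2^{2^l+1},\qquad I_l=\{n_l+1,\dots,2n_l\},\qquad \pi_l=\min_{i\in I_l}p_1(i).$$
Since $2n_{l+1}=n_l^2$, we have $r_{ij}\ge\sigma n_l^{-\nu}$ for $i\in I_{l+1}$ and $j\in I_l$. The equation $Rp_1=\rho_1p_1$ therefore gives
$$\pi_{l+1}\ge(\sigma/\rho_1)\,n_l^{1-\nu}\pi_l .$$
As $n_0\cdots n_{l-1}\le2^ln_l$, we get $\pi_l\ge\pi_0C^{-l}n_l^{1-\nu}$ for a constant $C$. Thus, for every $l$,
$$\|p_1\|_X^2\ge\pi_0^2\,C^{-2l}\,n_l^{\alpha+3-2\nu}.$$
The right side is unbounded when $\nu<(3+\alpha)/2$. ◇

## Appendix

Facts (A1)–(A3) are standard; see Gohberg and Krein (1969) and Reed and Simon (1978).

**(A1)** For a bounded operator $R$,
$$\rho_k=\sup_{\dim V=k}\ \min_{p\in V,\ \|p\|=1}\|R^*p\|=\inf_{\operatorname{rank}L<k}\|R-L\| .$$
Above $\rho_\infty^2$, the spectrum of $RR^*$ consists of the isolated eigenvalues $\rho_k^2$, each of finite multiplicity. The first formula implies $\rho_{k,n}\uparrow\rho_k$. The second implies $\limsup_n\|Q_nRQ_n\|\le\rho_\infty$.

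**(A2)** The ordered positive eigenvalues of a compact self-adjoint operator, extended by zeros, are Lipschitz in the operator norm. The eigenprojection of a simple positive eigenvalue is continuous in that norm.

**(A3)** Let $R$ be a compact symmetric matrix on $\ell^2$ that is irreducible, with nonnegative entries and positive diagonal. Then $\|R\|$ is a simple singular value, and $Rp=\|R\|p$ for some $p$ with strictly positive entries.

**(A4)** If $\varepsilon_1,\dots,\varepsilon_n$ are independent with densities bounded by $M$, and $\sum w_i^2=1$, then the density of $\sum w_i\varepsilon_i$ is bounded by $\sqrt2M$. See Rudelson and Vershynin (2015), who derive this from results of Rogozin and Ball.
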